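\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\Upsilon_{n,\mathcal{A}}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\ho}{\widehat\omega}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf A short proof of the oracle properties of the adaptive LASSO
expectile estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

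\begin{abstract}
We give a short, elementary proof of sparsity and asymptotic normality for the
adaptive LASSO expectile estimator with a diverging number of parameters, the
main theorem of Ciuperca (2018). The proof uses one exact identity for the score
and one second moment. It needs no expansion of the loss process and no uniform
remainder bound, and it serves both when the parameters are fewer and when they
are more numerous than the observations. The theorem is false as printed, so we
prove a corrected statement. With fewer parameters than observations, we keep
the original moment and design assumptions, find the necessary and sufficient
tuning condition for normality, and show that neither of the two other added
conditions can be dropped. With more parameters than observations, the original
assumptions cannot hold, and we replace them by assumptions that can.
\end{abstract}

\section{Introduction}

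The aim of this paper is to prove as simply as possible that penalized expectile
regression finds the significant variables of a linear model and estimates their
coefficients with a Gaussian limit. The setting is that of \citet{C18}:
\[
Y_i=X_i^t\beta^0+\eps_i,\qquad i=1,\dots,n,
\]
with deterministic $X_i\in\R^p$ and $p=O(n^c)$. The non-zero coefficients, whose
values do not change with $n$, are indexed by $\A=\{1,\dots,p_0\}$. The design
and the number $p_0\ge1$ may depend on $n$. For a fixed $\tau\in(0,1)$, the loss
of \citet{NP87} is $\rho_\tau(x)=|\tau-\one_{x<0}|x^2$. We put
\[
h(x)\equiv2|\tau-\one_{x<0}|,\qquad g(x)\equiv\rho_\tau'(x)=h(x)x .
\]
Assumptions (A1)--(A4) are those of \citet{C18}. The first two are:

\smallskip\noindent
\textbf{(A1)} The $\eps_i$ are i.i.d.\ copies of $\eps$, with
$\E[\eps^4]<\infty$ and $\E[g(\eps)]=0$.

\noindent
\textbf{(A2)} The eigenvalues of $n^{-1}\sum_iX_iX_i^t$ lie in a fixed interval
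$[m_0,M_0]\subset(0,\infty)$.
\smallskip

We leave aside the trivial case $\eps=0$ a.s. The adaptive LASSO expectile
estimator $\hb_n$ is any minimizer of
\[
R_n(\beta)\equiv Q_n(\beta)+n\lambda_n\sum_{j=1}^p\ho_{n,j}|\beta_j|,
\qquad Q_n(\beta)\equiv\sum_{i=1}^n\rho_\tau(Y_i-X_i^t\beta),
\]
where $\lambda_n>0$. As in \citet{Z06}, the weights $\ho_{n,j}$ are built from a
preliminary estimator and a power $\gamma>0$. Let
$\widehat\A_n\equiv\{j:\hb_{n,j}\ne0\}$ and
$\U\equiv n^{-1}\sum_iX_{i,\A}X_{i,\A}^t$. The oracle properties are:
\begin{itemize}
\item \emph{sparsity}: $\PP[\widehat\A_n=\A]\to1$;
\item \emph{asymptotic normality}: for every deterministic sequence of non-zero
vectors $u\in\R^{p_0}$,
\begin{equation}\label{AN}
T_n(u)\equiv\frac{\sqrt n\,u^t(\hb_n-\beta^0)_\A}{(u^t\U^{-1}u)^{1/2}}
\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N(0,\sigma^2),
\qquad\sigma^2\equiv\frac{\Var[g(\eps)]}{\E^2[h(\eps)]}.
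\end{equation}
\end{itemize}
Theorems 2.2 and 3.2 of \citet{C18} assert these properties for $c<1$ and
$c\ge1$, respectively. They cannot be proved exactly as printed, because
Section~\ref{sec:ex} gives counterexamples. (Our comments concern the 2018
preprint. We have not checked the journal version, \citealp{C21}.) Two
assumptions are missing:

\smallskip\noindent
\textbf{(A5)} $\min_{j\in\A}|\beta^0_j|$ is bounded away from zero.

\noindent
\textbf{(A6)} Either $\tau=1/2$, or $\PP[|\eps|\le t]=O(t)$ as $t\downarrow0$.
\smallskip

The original proof uses (A5) tacitly when it bounds the weights on $\A$.
Assumption (A6) accounts for the jump of $h$, and holds if $\eps$ has a bounded
density near $0$. The third correction concerns the bias caused by the penalty,
which is measured by
\[
B_n\equiv\sqrt n\,\lambda_n\Big(\sum_{j\in\A}|\beta^0_j|^{-2\gamma}\Big)^{1/2}.
\]

For fixed $p$, the oracle properties are due to \citet{LPC19}. For diverging
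$p$, \citet{ZZ09} treat least squares, \citet{FFB14} the quantile loss, and
\citet{GZ16} and \citet{ZCZ18} the expectile loss with LASSO or nonconvex
penalties. \citet{MTWZ22} obtain a Bahadur representation for a robust expectile
estimator with random design. For unpenalized M-estimators with a smooth score
and maximal leverage $\kappa$, normality was proved by \citet{H73} when
$\kappa p^2\to0$ and by \citet{YM79} when $\kappa p^{3/2}\to0$; see also
\citet{M89}. Here the score has a kink, and the design assumption amounts to
$\kappa p\to0$ only.

The argument of \citet{C18} expands the loss process to obtain convergence
rates, again for sparsity and again for normality, and then treats $p\ge n$
separately. To apply such expansions at a random minimizer, one must also control
their remainders uniformly on balls of growing dimension. We avoid all of this.
The difference quotients of $g$ lie between two positive constants, so two points
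are close as soon as their scores are close. It is then enough to estimate the
score at \emph{two explicit points}: $\beta^0$ and a least squares statistic. The
second estimate, Lemma~\ref{lem}, is the only real computation.

The ingredients have known origins. The bounds on the slopes of $g$ are used by
\citet{GZ16}. Checking that the minimizer on $\A$ is a global minimizer is the
primal--dual witness argument \citep{W09,ZZ09}. The comparison with least squares
on transformed errors goes back to \citet{H73}. The covariance identity in
Lemma~\ref{lem} comes from the theory of stable algorithms
\citep{FV18,BKZ20}. What we add is their combination, in particular the use of
that identity on the entries of the hat matrix, and the corrected statements.

Throughout, $C$ is a constant independent of $n$ that may change from line to
line, $\|\cdot\|$ is the Euclidean norm, and a subscript $\A$ restricts to the
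coordinates in $\A$. We use the conventions $\infty\cdot0=0$ and
$\min\emptyset=\infty$. Sections~\ref{sec:low} and~\ref{sec:high} state the
results for $c<1$ and $c\ge1$. Section~\ref{sec:ex} shows why the corrections
are needed, and Section~\ref{sec:proofs} contains the proofs.

\section{Case $c<1$, fewer parameters than observations}\label{sec:low}

Let $0\le c<1$. The weights are $\ho_{n,j}=|\tb_{n,j}|^{-\gamma}$, where $\tb_n$
minimizes $Q_n$. The design also satisfies:

\smallskip\noindent
\textbf{(A3)} $\sqrt{p/n}\,\max_i\|X_i\|\to0$.
\smallskip

The two conditions in \eqref{tune} below are exactly those of \citet{C18}.

\begin{theorem}\label{th:low}
Suppose that (A1)--(A3) and (A5) hold, and that
\begin{equation}\label{tune}
\lambda_nn^{(1-c)(1+\gamma)/2}\to\infty,\qquad
p_0^{1/2}n^{(1-c)/2}\lambda_n\to0 .
\end{equation}
(i) We have $\PP[\widehat\A_n=\A]\to1$ and
$\|\hb_n-\beta^0\|=O_\PP(\sqrt{p_0/n}+\lambda_n\sqrt{p_0})$.\\
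(ii) Under (A6), the convergence \eqref{AN} holds for every $u$ if and only if
$B_n\to0$.\\
(iii) Under (A6), whatever the behavior of $B_n$, \eqref{AN} holds when $\hb_n$
is replaced by the minimizer of $Q_n$ among the vectors supported on
$\widehat\A_n$.
\end{theorem}

Thus (ii) gives normality for every tuning sequence in the range \eqref{tune}
for which it is true, and by (iii) a refit gives it on the whole range.

\begin{remark}\label{rem}
1) By (A5), $\sqrt{np_0}\,\lambda_n\to0$ implies $B_n\to0$. This is compatible
with \eqref{tune} for every $p_0\le p$ when $\gamma>2c/(1-c)$, the condition of
\citet{ZZ09}.\\
2) If $p_0$ is bounded, then (A5) is automatic and (A6) can be replaced by
$\PP[\eps=0]=0$. If $c=0$, then \eqref{tune} also implies $B_n\to0$. For fixed
$p$ we therefore recover the printed theorem for all errors without an atom at
$0$. For $\tau\ne1/2$, such an atom makes the limit non-Gaussian even in the
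location model \citep{HK16}.\\
3) The proof of (i) does not use (A3).
\end{remark}

\section{Case $c\ge1$, at least as many parameters as observations}
\label{sec:high}

Let $p\ge n$. The weights are now
$\ho_{n,j}=\min(|\check\beta_{n,j}|^{-\gamma},n^{1/2})$, where $\check\beta_n$ is
any estimator with $\|\check\beta_n-\beta^0\|=O_\PP(a_n)$ and $a_n\to0$. The
design is bounded:

\smallskip\noindent
\textbf{(A4)} $\max_i\|X_i\|_\infty<M$ for a constant $M$.
\smallskip

\citet{C18} keeps (A2) in this case. Since $\sum_iX_iX_i^t$ has rank at most $n$,
no design with $p>n$ satisfies it. We impose it on the significant variables
only. Let \textbf{(A2$'$)} and \textbf{(A3$'$)} denote (A2) and (A3) with
$X_{i,\A}$ and $p_0$ in place of $X_i$ and $p$. Under (A4), assumption (A3$'$)
holds if $p_0^2/n\to0$.

\begin{theorem}\label{th:high}
Suppose that (A1), (A2$'$), (A4) and (A5) hold. Let $b_n\to0$ be a sequence with
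$\sqrt{(p_0+\log p)/n}=O(b_n)$ and
\begin{equation}\label{tune2}
\lambda_np_0^{1/2}b_n^{-1}\to0,\qquad
\lambda_nb_n^{-1}\min(n^{1/2},a_n^{-\gamma})\to\infty .
\end{equation}
Then claim (i) of Theorem~\ref{th:low} holds. If (A3$'$) is also satisfied, so
do claims (ii) and (iii).
\end{theorem}

\begin{remark}
Conditions \eqref{tune2} are the original ones. The lower bound on $b_n$ is
added and cannot be omitted (Section~\ref{sec:ex1}). Assumption (A3$'$) is also
added, and we do not claim that it is optimal. If $p_0$ is bounded and
$a_n=\sqrt{(\log n)/n}$, then $b_n=a_n$, $\gamma=1$ and $\lambda_n=n^{-3/4}$ meet
all the tuning conditions, including $B_n\to0$.
\end{remark}

\section{Study of the added conditions}\label{sec:ex}

Nothing in this section is used to prove the two theorems.

\subsection{Conditions on the tuning and on the coefficients}\label{sec:ex1}

Take $\tau=1/2$, $\gamma=1$, $\eps\sim\mathcal N(0,1)$ and the cosine design
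$X_{i1}=1$, $X_{ij}=\sqrt2\cos(\pi(j-1)(i-\frac12)/n)$ for $2\le j\le p\le n$.
Then $n^{-1}\sum_iX_iX_i^t=I_p$, and (A1), (A2), (A4), (A6) hold. The
$\tb_{n,j}$ are independent with laws $\mathcal N(\beta_j^0,1/n)$, and
\[
\hb_{n,j}=\sgn(\tb_{n,j})\big(|\tb_{n,j}|-\lambda_n\ho_{n,j}\big)_+ .
\]

\emph{Normality fails as printed.} Let $c=1/4$, $p=\lfloor n^{1/4}\rfloor$,
$\beta^0=(1,0,\dots,0)$ and $\lambda_n=n^{-2/5}$. Then (A3), (A5) and
\eqref{tune} hold. Yet, in probability,
\[
\sqrt n(\hb_{n,1}-1)=O_\PP(1)-n^{1/10}/\tb_{n,1}\to-\infty .
\]
The original proof neglects a term $o_\PP(p/n)$ in $R_n/n$. This locates the
minimizer to within $o_\PP(\sqrt{p/n})$, whereas \eqref{AN} requires
$o_\PP(n^{-1/2})$.

\emph{Sparsity fails without (A5).} Keep $c$ and $p$, and let $p_0=p$,
$\beta^0_j=2^{-j}$ and $\lambda_n=n^{-5/8}$. Then \eqref{tune} holds. Since
$\tb_{n,p}^2=O_\PP(1/n)=o_\PP(\lambda_n)$, we have $\PP[\hb_{n,p}=0]\to1$.

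\emph{Sparsity fails without the lower bound on $b_n$.} Let $p=n$,
$\beta^0=(1,0,\dots,0)$ and
$\check\beta_{n,j}=\tb_{n,j}\one_{|\tb_{n,j}|>1/2}$, so that $a_n=n^{-1/2}$. Then
\eqref{tune2} holds with $b_n=n^{-1/2}$ and $\lambda_n=(\log n)^{1/4}/n$. All the
thresholds $\lambda_n\ho_{n,j}$ are at most $(\log n)^{1/4}n^{-1/2}$, while
$\max_{j\ge2}|\tb_{n,j}|\sim\sqrt{2(\log n)/n}$ in probability. Hence
$\PP[\widehat\A_n=\A]\to0$.

\subsection{Condition on the errors}

Assumption (A6) is the weakest condition on the error law under which
Theorem~\ref{th:low}(ii) holds for all admissible designs.

\begin{proposition}\label{prop}
Suppose that (A1) holds and (A6) fails. Then there is a model satisfying (A2),
(A3), (A5), \eqref{tune} and $B_n\to0$ for which \eqref{AN} fails.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:low}}

Define the score
$S(\beta)\equiv-n^{-1}\nabla Q_n(\beta)=n^{-1}\sum_ig(Y_i-X_i^t\beta)X_i$. The
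difference quotients of $g$ lie in $[\alpha,2]$, where
$\alpha\equiv2\min(\tau,1-\tau)$. Hence, for any $\beta$ and $\beta'$,
\begin{equation}\label{secant}
S(\beta)-S(\beta')=H(\beta'-\beta),\qquad
H=n^{-1}\sum_id_iX_iX_i^t,\qquad\alpha\le d_i\le2 .
\end{equation}
The matrix $H$ depends on the data and on the two points, but by (A2) its
eigenvalues, and those of its block $H_\A$, always lie in $[\alpha m_0,2M_0]$. If
both points vanish outside $\A$, then
\begin{equation}\label{secantA}
(\beta'-\beta)_\A=H_\A^{-1}\big(S_\A(\beta)-S_\A(\beta')\big).
\end{equation}

Put $\mu\equiv\E[h(\eps)]$ and $\xi_i\equiv g(\eps_i)/\mu$. The $\xi_i$ are
centered, with variance $\sigma^2$ and a finite fourth moment. Let $\XX_\A$ be
the matrix with rows $X_{i,\A}^t$, let $\Pi$ be the orthogonal projection onto
its column space, and let $\kappa_n\equiv\max_i\Pi_{ii}$. We have
\[
\sum_k\Pi_{ik}^2=\Pi_{ii},\qquad\sum_i\Pi_{ii}=p_0,\qquad
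|\Pi_{ik}|\le\kappa_n\le\frac{\max_i\|X_{i,\A}\|^2}{nm_0},
\]
so (A3) gives $p_0\kappa_n\to0$. Define $\beta^\ell$, equal to zero outside
$\A$, by
\[
(\beta^\ell-\beta^0)_\A\equiv n^{-1}\U^{-1}\XX_\A^t\xi .
\]
This is the least squares estimator on $\A$ that we would obtain with errors
$\xi_i$. Its score is small.

\begin{lemma}\label{lem}
Under (A1), (A2$'$) and (A6), $\ n\,\E\|S_\A(\beta^\ell)\|^2\le Cp_0\kappa_n$.
\end{lemma}

\begin{proof}
Let $\phi(x,t)\equiv g(x-t)-g(x)+\mu t$ and $m(t)\equiv\E[\phi(\eps,t)]$. Both
are $2$-Lipschitz in $t$ and vanish at $t=0$. Also $m(t)=\E[\Delta(\eps,t)]$,
where
\begin{equation}\label{Delta}
\Delta(x,t)\equiv g(x-t)-g(x)+h(x)t=\big(h(x-t)-h(x)\big)(x-t).
\end{equation}
This vanishes unless $x$ lies between $0$ and $t$. By (A6), therefore,
\begin{equation}\label{m}
|m(t)|\le2|2\tau-1|\,|t|\,\PP[|\eps|\le|t|]\le Ct^2 .
\end{equation}
The residuals at $\beta^\ell$ are $\eps_i-(\Pi\xi)_i$. Applying $g$ to them gives
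the vector $\mu(I-\Pi)\xi+f$, where $f_i\equiv\phi(\eps_i,(\Pi\xi)_i)$. Since
$\XX_\A^t=\XX_\A^t\Pi$, we get $S_\A(\beta^\ell)=n^{-1}\XX_\A^t\Pi f$, and so
$n\|S_\A(\beta^\ell)\|^2\le M_0\|\Pi f\|^2$.

Let $s_i\equiv\sum_{k\ne i}\Pi_{ik}\xi_k$. It is independent of $\eps_i$, with
$\E[s_i^2]\le C\Pi_{ii}$ and $\E[s_i^4]\le C\Pi_{ii}^2$. Write
\[
f_i=e_i+\zeta_i,\qquad\zeta_i\equiv\phi(\eps_i,s_i)-m(s_i).
\]
Then $|e_i|\le2\Pi_{ii}|\xi_i|+|m(s_i)|$, and \eqref{m} gives
$\E\|\Pi e\|^2\le\E\|e\|^2\le C\sum_i\Pi_{ii}^2\le Cp_0\kappa_n$.

For $k\ne i$, let $\zeta_i^k$ be $\zeta_i$ with the term $\Pi_{ik}\xi_k$ removed
from $s_i$. It does not depend on $\eps_k$, while $\zeta_k$ and $\zeta_k^i$
integrate to zero in $\eps_k$. Hence
$\E[\zeta_i^k\zeta_k]=\E[\zeta_i^k\zeta_k^i]=0$, and by symmetry
$\E[\zeta_i\zeta_k^i]=0$. Since $|\zeta_i-\zeta_i^k|\le4|\Pi_{ik}\xi_k|$, it
follows that
\[
\big|\E[\zeta_i\zeta_k]\big|
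=\big|\E[(\zeta_i-\zeta_i^k)(\zeta_k-\zeta_k^i)]\big|\le C\Pi_{ik}^2 .
\]
Moreover $\E[\zeta_i^2]\le16\,\E[s_i^2]\le C\Pi_{ii}$. Therefore
\[
\E\|\Pi\zeta\|^2=\sum_{i,k}\Pi_{ik}\E[\zeta_i\zeta_k]
\le C\sum_i\Pi_{ii}^2+C\sum_{i\ne k}|\Pi_{ik}|^3\le Cp_0\kappa_n .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:low}]
Let $r_n\equiv n^{(c-1)/2}\to0$. By (A1) and (A2),
$\E\|S(\beta^0)\|^2\le Cp/n\le Cr_n^2$. Since $S(\tb_n)=0$, identity
\eqref{secant} gives $\|\tb_n-\beta^0\|=O_\PP(r_n)$. For $j\notin\A$ we have
$\ho_{n,j}\ge\|\tb_n-\beta^0\|^{-\gamma}$. With (A5) and \eqref{tune}, we obtain
\begin{equation}\label{facts}
\begin{gathered}
\|S(\beta^0)\|_\infty+\sqrt{p_0/n}+\lambda_n\sqrt{p_0}=O_\PP(r_n),\\
\max_{j\in\A}\big|\ho_{n,j}|\beta_j^0|^\gamma-1\big|\overset{\PP}{\to}0,
\qquad
\frac{\lambda_n}{r_n}\min_{j\notin\A}\ho_{n,j}\overset{\PP}{\to}\infty .
\end{gathered}
\end{equation}

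\emph{(i)} Let $\beta^*$ minimize $R_n$ among the vectors supported on $\A$. It
is unique by strong convexity, and for $j\in\A$ it satisfies
$S_j(\beta^*)=\lambda_n\ho_{n,j}z_j$, with $z_j$ a subgradient of $|\cdot|$ at
$\beta_j^*$. Thus $\|S_\A(\beta^*)\|=O_\PP(\lambda_n\sqrt{p_0})$. Since
$\E\|S_\A(\beta^0)\|^2\le Cp_0/n$, identity \eqref{secantA} gives
\begin{equation}\label{rate}
\|\beta^*-\beta^0\|=O_\PP\big(\sqrt{p_0/n}+\lambda_n\sqrt{p_0}\big)=O_\PP(r_n).
\end{equation}
By \eqref{secant}, the Cauchy--Schwarz inequality and
$\max_jn^{-1}\sum_iX_{ij}^2\le C$,
\[
\|S(\beta^*)\|_\infty\le\|S(\beta^0)\|_\infty+C\|\beta^*-\beta^0\|=O_\PP(r_n).
\]
So, with probability tending to one, $\lambda_n\ho_{n,j}>|S_j(\beta^*)|$ for all
$j\notin\A$. By convexity, every $\beta$ satisfies
\[
R_n(\beta)-R_n(\beta^*)\ge
n\sum_{j\notin\A}\big(\lambda_n\ho_{n,j}-|S_j(\beta^*)|\big)|\beta_j| .
\]
On that event every minimizer of $R_n$ is thus supported on $\A$, and
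$\hb_n=\beta^*$. By \eqref{rate} and (A5), $\sgn\beta_j^*=\sgn\beta_j^0$ for all
$j$ with probability tending to one. This proves (i).

\emph{(ii)} Define $v_j\equiv|\beta_j^0|^{-\gamma}\sgn\beta_j^0$ and
$\widehat v_j\equiv\ho_{n,j}\sgn\beta_j^0$ for $j\in\A$. Then
$B_n=\sqrt n\lambda_n\|v\|$, and $\|\widehat v-v\|=o_\PP(\|v\|)$ by
\eqref{facts}. With probability tending to one, the proof of (i) gives
$S_\A(\hb_n)=\lambda_n\widehat v$, and then by \eqref{secantA}
\begin{equation}\label{rep}
(\hb_n-\beta^\ell)_\A=H_\A^{-1}S_\A(\beta^\ell)-\lambda_nH_\A^{-1}\widehat v .
\end{equation}
By Lemma~\ref{lem}, the first term on the right has norm $o_\PP(n^{-1/2})$. Hence
\[
T_n(u)=w^t\xi-D_n(u)+o_\PP(1),\quad
w\equiv\frac{\XX_\A\U^{-1}u}{(n\,u^t\U^{-1}u)^{1/2}},\quad
D_n(u)\equiv\frac{\sqrt n\lambda_n\,u^tH_\A^{-1}\widehat v}{(u^t\U^{-1}u)^{1/2}} .
\]
We have $\|w\|=1$ and $\Pi w=w$, so $w_i^2\le\Pi_{ii}$ and
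$\sum_iw_i^4\le\kappa_n\to0$. By Lyapunov's theorem, $w^t\xi$ converges in law to
$\mathcal N(0,\sigma^2)$. As $D_n(u)=O_\PP(B_n)$, the condition $B_n\to0$ implies
\eqref{AN}.

Conversely, suppose that $B_n$ is bounded away from zero along a subsequence, and
take $u=v$. Since $v^tH_\A^{-1}\widehat v\ge\|v\|^2\big((2M_0)^{-1}-o_\PP(1)\big)$,
there is $\eta>0$ with $\PP[D_n(v)\ge\eta]\to1$ along that subsequence. There
$\liminf\PP[T_n(v)\le0]>1/2$, and \eqref{AN} fails.

\emph{(iii)} When $\widehat\A_n=\A$, the refitted estimator has $S_\A=0$. It thus
satisfies \eqref{rep} without the last term, and the same argument applies with
$D_n=0$.
\end{proof}

\begin{proof}[\bf Proof of Remark \ref{rem}, point 2)]
Assumption (A6) was used only to make $\sum_i\E[m(s_i)^2]$ tend to zero. If
$\PP[\eps=0]=0$, the first inequality in \eqref{m} gives
$m(t)^2\le\delta t^2+C_\delta t^4$ for every $\delta>0$. The sum is then at most
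$C(\delta p_0+C_\delta p_0\kappa_n)$, so it tends to zero when $p_0$ is bounded.
\end{proof}

\subsection{Proof for Section \ref{sec:high}}

\begin{proof}[\bf Proof of Theorem \ref{th:high}]
After \eqref{facts}, the preceding proof used the design only through (A2$'$),
the bound $n^{-1}\sum_iX_{ij}^2\le C$, which follows from (A4), and, for (ii) and
(iii), (A3$'$). It remains to check \eqref{facts} with $r_n=b_n$.

Nemirovski's inequality \citep{DGVW10} states that independent centered vectors
$Z_i\in\R^p$, $p\ge3$, satisfy
$\E\|\sum_iZ_i\|_\infty^2\le2\mathrm{e}\log p\,\sum_i\E\|Z_i\|_\infty^2$. With
$Z_i=g(\eps_i)X_i/n$, it gives $\E\|S(\beta^0)\|_\infty^2\le C(\log p)/n$. The
first relation in \eqref{facts} now follows from the conditions on $b_n$. The
second follows from (A5) and $a_n\to0$. The third follows from \eqref{tune2},
because $\ho_{n,j}\ge\min(n^{1/2},\|\check\beta_n-\beta^0\|^{-\gamma})$ for
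$j\notin\A$.
\end{proof}

\subsection{Proof for Section \ref{sec:ex}}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
Since (A6) fails, $\tau\ne1/2$ and
$L_k\equiv\sqrt k\,\PP[|\eps|\le1/(2\sqrt k)]\to\infty$ along a sequence of
integers $k$. It suffices to define the model for the sample sizes $n=pk$, where
$p=p_0=\lceil k/L_k\rceil$; for other $n$ one may use a location model. Split the
sample into $p$ blocks of size $k$. In block $j$, let $X_i$ be $\sqrt p$ times
the $j$th coordinate vector. Take $\beta_j^0=1$, $c=1/2$, $\gamma=4$ and
$\lambda_n=1/n$. Since $\U=I_p$ and $p^2/n=p/k\to0$, all the listed conditions
hold. By \eqref{secant} and \eqref{facts},
$\sqrt n\|\hb_n-\tb_n\|=O_\PP(B_n)=o_\PP(1)$. For $u=(1,\dots,1)^t$ we thus have
\[
T_n(u)=\frac{\sqrt n}{p}\sum_{j=1}^p\theta_j+o_\PP(1),\qquad
\theta_j\equiv\sqrt p\,(\tb_{n,j}-1).
\]
The $\theta_j$ are independent copies of the root $\theta$ of
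$\sum_{i\le k}g(\eps_i-\theta)=0$. Let $\bar g$, $\bar h$ and $\bar\Delta(t)$ be
the averages of $g(\eps_i)$, $h(\eps_i)$ and $\Delta(\eps_i,t)$ over $i\le k$.
Then $\theta=\bar g/d$ with $d\in[\alpha,2]$. So $\E[\theta^2]\le C/k$, and the
leading term of $T_n(u)$ has bounded variance. We show that its mean
$\sqrt n\,\E[\theta]$ diverges.

From $0=\bar g-\bar h\theta+\bar\Delta(\theta)$ and the Cauchy--Schwarz
inequality,
\[
\mu\,\E[\theta]=\E[\bar\Delta(\theta)]+\E[(\mu-\bar h)\theta]
=\E[\bar\Delta(\theta)]+O(1/k).
\]
By \eqref{Delta}, $(2\tau-1)\Delta\ge0$, and $|\Delta(x,t)|$ is at most $2|t|$
and does not decrease as $t$ moves away from $0$. Moreover
$|\Delta(x,t)|+|\Delta(x,-t)|=2|2\tau-1|(|t|-|x|)_+$.

For $t=\pm k^{-1/2}$, the two events $\{\bar g/t\ge2\}$ are disjoint. By the
central limit theorem, each has probability at least some $\eta>0$ for large $k$.
On each of them $\theta/t\ge1$, so $|\bar\Delta(\theta)|\ge|\bar\Delta(t)|$. The
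variable $|\bar\Delta(t)|$ has mean $|m(t)|$ and standard deviation at most
$2/k$. Hence
\[
\big|\E[\bar\Delta(\theta)]\big|
\ge\eta\big(|m(k^{-1/2})|+|m(-k^{-1/2})|\big)-\frac4k
\ge\frac{\eta|2\tau-1|L_k-4}{k}.
\]
Since $p/k\ge1/L_k$, we conclude that
$\mu\sqrt n\,|\E[\theta]|\ge\sqrt{p/k}\,\big(\eta|2\tau-1|L_k-C\big)\to\infty$.
\end{proof}

\end{document}
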